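# Quantization based filtering in high dimension using signed weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

A quantization filter evaluates the likelihood on grids and combines the values with weights computed off line. Its known error bounds call for a number of points exponential in the dimension $d$. We show that this cost comes from the positivity of the weights. We assume Gaussian observation noise and bounded conditional covariances, but no smoothness or product structure. With nonnegative weights, exponentially many points are necessary. With signed weights, obtained by carrying correction terms to an order close to $\sqrt d$, grids of size $\exp(O(\sqrt d\,\log^{5/2}d))$ compute the unnormalized filter with small relative error. Once cancellations are counted in the cost, the power $\sqrt d$ is optimal for every nondegenerate model. The normalized filter alone needs only polynomially many points. The main tool is a dimension free polynomial approximation theorem for the law of the observations.

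**Key words:** Quantization, nonlinear filtering, off-line preprocessing, curse of dimensionality, signed weights, polynomial approximation.

## 1 Introduction

Nonlinear filtering asks for the conditional law of a hidden Markov chain given noisy measurements. Outside the Kalman model and a few others, this law has to be approximated, and the main obstacle is the dimension.

Two families of methods are in common use. Particle methods represent the filter by a weighted sample, whose weights collapse unless its size is exponential in the dimension [2]. Quantization methods use grids of size $N$ and transition weights prepared in advance. Pagès and Pham [15] obtained the rate $N^{-1/d}$. Sellami [19] added first order correction terms, whose companion parameters have both signs, and reached $N^{-2/d}$. Later work improved the constants and the assumptions [16] and studied extrapolation [11]. All these bounds need exponentially many points for a fixed accuracy. Methods that avoid this cost, such as block particle filters [18] or tensor trains [13], rely on a special structure of the model and on nonlinear on-line operations.

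Our aim is to find out how far the idea of [19] can go. We allow arbitrary grids and real weights, and we ask for a small relative error on the unnormalized filter, with high probability. Take a fixed horizon, $d$-dimensional observations, and a model satisfying the assumptions of Section 2.2.

- Signed weights achieve this with $\exp(O(\sqrt d\log^{5/2}d))$ points (Theorem 4.1). For the normalized filter alone, $d^{O(1)}$ points suffice (Theorem 5.1).
- With nonnegative weights, the least number of branches is $e^{I+o(d)}$ as the tolerance tends slowly to zero. Here $I$, of order $d$, is the mutual information between signal and observations (Theorem 6.1).
- For any accurate scheme, the product of the size and the cancellation factor is at least $\exp(c\sqrt d)$ for large $d$ (Theorem 6.2). Our scheme attains this up to the logarithms.

So, in high dimension, a deterministic off-line scheme can be exponentially smaller than any importance sampling scheme whose paths are drawn in advance. We know of no earlier subexponential bound for quantization filters. These are complexity results. We do not bound the off-line work, and the lower bounds do not concern methods that move their points on line.

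Several ideas are borrowed. Polynomial filters appear in [5], and off-line chaos expansions in [12]. Approximating a function only on the window of width $\sqrt d$ where its argument concentrates is a device from complexity theory, see [1]. Polynomial approximation of Lipschitz functions under log-concave laws is studied in [3]. Our proof of Theorem 3.1 combines the heat flow computation of Klartag and Putterman [10] with a frequency argument in the manner of Poon [17]. Covariance conditions like ours are known to imply Poincaré inequalities [7, 14]. For probability weights, the exponent $I$ is classical [6, 9]. The new point in Theorem 6.1 is that no normalization is imposed.

Section 2 defines the schemes and the assumptions. Section 3 proves the approximation theorem. Section 4 builds the scheme, and Section 5 treats the normalized filter. Section 6 contains the lower bounds, and Section 7 the Kalman case.

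**Notations:** $|\cdot|$ and $\langle\cdot,\cdot\rangle$ are the Euclidean norm and inner product. On $\mathbb R^D$, $\gamma_t$ is the density of $\mathcal N(0,tI_D)$ and $\gamma=\gamma_1$. The space $\mathcal P_m$ consists of the polynomials of degree less than $m$. The class $\mathcal S$ consists of the smooth functions whose derivatives of all orders grow at most polynomially. Unless stated otherwise, $C$ and $c$ are positive constants depending only on the number $K$ in **H1**. Constants $C_*,c_*$ may depend on all the data.

## 2 Preliminaries

### 2.1 Quantization schemes with signed weights

Fix a horizon $n$. The signal $(X_k)$ is a Markov chain in $\mathbb R^d$, observed through

$$Y_k=h_k(X_k)+Z_k,\qquad 1\le k\le n.$$

The maps $h_k:\mathbb R^d\to\mathbb R^{d'}$ are Borel and onto. The $Z_k$ are independent standard Gaussian vectors, independent of the signal. Put $g_k(x)=(2\pi)^{-d'/2}e^{-|y_k-h_k(x)|^2/2}$. The unnormalized and normalized filters are

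$$\pi_nf=\mathbb E\Big[f(X_n)\prod_{k=1}^ng_k(X_k)\Big],\qquad \Pi_nf=\frac{\pi_nf}{\pi_n\mathbf 1}.$$

Both are functions of $y=(y_1,\dots,y_n)\in\mathbb R^D$, where $D=nd'$. We suppose $D\ge2$ and write $Y=S+Z$, with $S=(h_k(X_k))_{1\le k\le n}$.

A *scheme of size $N$* consists of points $x_k^1,\dots,x_k^N$, not necessarily distinct, real weights $w_0^j,w_k^{ij}$, and linear forms $f\mapsto\lambda^j(f)$. None of these depends on $y$. The on-line computation is

$$\hat U_1^j=w_0^j\,g_1(x_1^j),\qquad \hat U_{k+1}^j=g_{k+1}(x_{k+1}^j)\sum_i\hat U_k^i\,w_k^{ij},\qquad \hat\pi_nf=\sum_j\hat U_n^j\,\lambda^j(f).\tag{2.1}$$

The zero order scheme of [15] has this form, with $\lambda^j(f)=f(x_n^j)$. So does each realization of sequential importance sampling from the signal law. Expanding (2.1) and deleting the zero terms gives

$$\hat\pi_n\mathbf 1=\sum_{i=1}^Bw_i\,\gamma(y-s_i),\qquad s_i\in\mathbb R^D,\quad B\le N^n.\tag{2.2}$$

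We call $B$ the number of *branches*, and the scheme *positive* if all $w_i>0$. We set $|\hat\pi_n|\mathbf 1=\sum_i|w_i|\gamma(y-s_i)$.

**Definition 2.1** Let $\Lambda\ge1$. The scheme is $(\varepsilon,\Lambda)$-*accurate* if, at $y=Y$ and with probability at least $1-\varepsilon$,

$$|\hat\pi_n\mathbf 1-\pi_n\mathbf 1|\le\varepsilon\,\pi_n\mathbf 1\qquad\text{and}\qquad|\hat\pi_n|\mathbf 1\le\Lambda\,\pi_n\mathbf 1.$$

Thus $\log\Lambda$ measures the number of digits lost through cancellation. For a positive scheme, the second condition follows from the first with $\Lambda=2$.

### 2.2 Assumptions

For $t\ge1$, let $Y_t=Y+\sqrt{t-1}\,Z'$, with $Z'$ an independent standard Gaussian vector.

**H 1** *$\mathbb E|S|^2<\infty$, and $\operatorname{Cov}(S\mid Y_t=y)\le KI_D$ for all $t\ge1$ and $y\in\mathbb R^D$.*

The next assumption is used only in Theorem 6.2.

**H 2** *$\mathbb E\,|S-\mathbb E[S\mid Y]|^2\ge c_0D$ for some $c_0>0$.*

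**Example 2.1** Let $X_{k+1}=\rho X_k+\theta\varepsilon_{k+1}$, with arbitrary matrices such that $\|\rho\|<1$, and let the $h_k$ be linear. Suppose that $X_0$ and the $\varepsilon_k$ are independent, with densities $e^{-U}$ satisfying $\nabla^2U\ge I$. Conditioning on $Y_t$ adds a convex function to their joint potential. The Brascamp–Lieb inequality [4] bounds their conditional covariance by the identity. Hence **H1** holds with

$$\sqrt K=\max_k\|h_k\|\,\frac{\max(1,\|\theta\|)}{1-\|\rho\|},$$

whatever $n$ and $d$.

**Example 2.2** Let $X_k\in[-1,1]^d$ and $h_k(x)=bx$. Suppose that the $d$ coordinate trajectories have a joint density $e^{-U}$ with respect to a product measure. Let $c_{ll'}$ bound the mixed second differences of $U$ in the trajectories $l$ and $l'$, and assume $\sum_{l'\ne l}c_{ll'}\le2$ for all $l$. The Dobrushin coefficients are at most $c_{ll'}/4$, and conditioning does not change this bound. Föllmer's covariance estimate [8] gives **H1** with $K=2b^2n$. The dynamics of each coordinate may be nonlinear, multimodal or degenerate.

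Subtracting constants from the $h_k$, we assume $\mathbb ES=0$. By **H1**, the function $v\mapsto\log\mathbb Ee^{\langle v,S\rangle-|S|^2/2t}$ has Hessian at most $KI_D$. Letting $t\to\infty$ gives $\mathbb Ee^{\langle v,S\rangle}\le e^{K|v|^2/2}$. So $S$ has moments of all orders, and $\mathbb E|S|^2\le KD$.

Let $p_t=e^{-V_t}$ be the density of $Y_t$. Put

$$p=p_1=\pi_n\mathbf 1,\qquad \ell=\log(p/\gamma),\qquad \mu(y)=\mathbb E[S\mid Y=y].$$

Differentiation under the integral gives $\nabla^2V_t=t^{-1}I_D-t^{-2}\operatorname{Cov}(S\mid Y_t=\cdot)$, and

$$\nabla\ell=\mu,\qquad0\le\nabla^2\ell\le KI_D,\qquad\kappa_tI_D\le\nabla^2V_t\le\frac1tI_D,\qquad\kappa_t:=\frac1t-\frac K{t^2}.\tag{2.3}$$

## 3 Polynomial approximation of the log-likelihood

Let $\|\cdot\|_2$ be the norm of $L^2(p)$, and $A_m$ the orthogonal projection on $\mathcal P_m$.

**Theorem 3.1** *Assume* **H1**. *For all $m\ge1$ and $F\in\mathcal S$,*

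$$\|F-A_mF\|_2\le\frac C{\sqrt m}\,\|\nabla F\|_2,\tag{3.1}$$

$$\|\ell-A_m\ell\|_2\le\frac{C_1\sqrt D}m,\tag{3.2}$$

*where $C_1\ge1$ depends only on $K$.*

Applying (3.1) to $\ell$ would only give $\sqrt{D/m}$. The extra power in (3.2) is what makes the scheme subexponential.

### 3.1 Heat flow formulas

For $F\in\mathcal S$, set

$$F_t(y)=\mathbb E[F(Y)\mid Y_t=y],\qquad a_F(t)=\int F_t^2\,p_t,\qquad e_F(t)=\int|\nabla F_t|^2p_t.$$

We first check regularity. Jensen's inequality gives $p_t(y)\ge c_*e^{-C_*|y|^2}$, locally uniformly in $t\ge1$. Since $p$ is bounded, both $\mathbb E[e^{|Z|^2/4}\mid Y=y]$ and $\mathbb E[e^{|Z'|^2/4}\mid Y_t=y]$ are at most $C_*e^{C_*|y|^2}$. The corresponding conditional moments therefore grow polynomially in $y$. The derivatives of $V_1$ are polynomials in the conditional moments of $Z$, so $V_1\in\mathcal S$. Moreover,

$$\frac{\partial^\alpha(F_tp_t)}{p_t}=\mathbb E\Big[\frac{\partial^\alpha(Fp)}p(Y)\,\Big|\,Y_t=\cdot\Big].$$

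Hence $F_t$ and $V_t$ lie in $\mathcal S$, locally uniformly in $t\in[1,\infty)$. As $Y_t$ has all moments, the differentiations and integrations by parts below are justified.

Let $L_t=\Delta-\langle\nabla V_t,\nabla\rangle$. Integrating by parts twice gives Bochner's formula:

$$\int(L_tF)^2p_t=\int\big(\|\nabla^2F\|_{HS}^2+\langle\nabla^2V_t\nabla F,\nabla F\rangle\big)p_t.\tag{3.3}$$

**Lemma 3.1** (see [10]) *For $F,G\in\mathcal S$,*

$$\frac d{dt}\int F_tG_t\,p_t=-\int\langle\nabla F_t,\nabla G_t\rangle p_t,\tag{3.4}$$

$$e_F'(t)=-\int\big(\|\nabla^2F_t\|_{HS}^2+2\langle\nabla^2V_t\nabla F_t,\nabla F_t\rangle\big)p_t.\tag{3.5}$$

**Proof.** Let $\mathcal D=\partial_t-\frac12\Delta+\langle\nabla V_t,\nabla\rangle$. Both $p_t$ and $F_tp_t$ solve the heat equation, so $\mathcal DF_t=0$ and $\mathcal D\nabla F_t=-\nabla^2V_t\nabla F_t$. Since $\int L_t\Phi\,p_t=0$, we have $\frac d{dt}\int\Phi\,p_t=\int\mathcal D\Phi\,p_t$. Apply this to $\Phi=F_tG_t$ and $\Phi=|\nabla F_t|^2$, using

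$$\mathcal D(uv)=u\,\mathcal Dv+v\,\mathcal Du-\langle\nabla u,\nabla v\rangle.\qquad\square$$

**Lemma 3.2** *Let $G\in C_c^\infty$ be orthogonal to $\mathcal P_m$, with $\|G\|_2=1$. Then $a_G(t)\le t^{-\beta}$ for all $t\ge1$, where $\beta=me^{-K}$.*

**Proof.** We first obtain a decay at infinity with uncontrolled constants. For $s=t-1\ge1$ and $y=\sqrt s\,z$,

$$G_tp_t(y)=\gamma_s(y)\int G(x)p(x)\,e^{\langle x,z\rangle/\sqrt s-|x|^2/2s}\,dx.$$

Subtract from the exponential its Taylor polynomial of degree $m-1$ in $x/\sqrt s$. This leaves the integral unchanged, and shows that it is at most $C_*s^{-m/2}e^{C_*|z|}$ in modulus. Jensen's inequality and $\mathbb EY=0$ give $p_t\ge c_*\gamma_s$. Hence

$$a_G(t)\le C_*t^{-m}.\tag{3.6}$$

Gaussian convolution is injective, so $a_G>0$. Put $R=e_G/a_G=-a_G'/a_G$. By (3.3), (3.5) and (2.3),

$$e_G'\le-\int(L_tG_t)^2p_t-\kappa_te_G\le-\frac{e_G^2}{a_G}-\kappa_te_G.$$

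The last step is the Cauchy–Schwarz inequality applied to $e_G=-\int G_tL_tG_t\,p_t$. Therefore $R'\le-\kappa_tR$, which says that $te^{K/t}R(t)$ is nonincreasing.

Suppose that this quantity takes a value $m'<m$. Then $R(t)\le m'/t$ for large $t$, so $a_G(t)\ge c_*t^{-m'}$, contradicting (3.6). Thus $R(t)\ge\beta/t$ for all $t\ge1$, and we integrate. $\square$

### 3.2 Proof of Theorem 3.1

The space $\mathcal P_m^\perp$ has finite codimension, so its $C_c^\infty$ elements are dense in it. It is enough to test against functions $G$ as in Lemma 3.2.

By (3.5), $e_F'\le-2\kappa_te_F$, so $e_F(t)\le e^{2K}t^{-2}\|\nabla F\|_2^2$. Since $a_G\to0$ and $a_F$ is bounded, (3.4) gives

$$\Big|\int FG\,p\Big|\le e^K\|\nabla F\|_2\int_1^\infty\sqrt{e_G(t)}\,\frac{dt}t.$$

An integration by parts and Lemma 3.2 yield

$$\int_1^\infty e_G\,t^{\beta/2}dt=1+\frac\beta2\int_1^\infty a_G\,t^{\beta/2-1}dt\le2.$$

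Also $\int_1^\infty t^{-\beta/2-2}dt\le2/\beta$. The Cauchy–Schwarz inequality now proves (3.1).

The vector $S/\sqrt t$ also satisfies **H1**. So (3.1) with $m=1$ gives, after scaling,

$$\operatorname{Var}F(Y_t)\le Ct\int|\nabla F|^2p_t.\tag{3.7}$$

By (2.3), $\|\nabla^2V_t\|\le C/t$ and $\int|\nabla V_t|^2p_t=\int\Delta V_t\,p_t\le D/t$. Then (3.7) and (3.3) imply

$$\operatorname{Var}V_t(Y_t)\le CD,\qquad\operatorname{Var}|\nabla V_t|^2(Y_t)\le\frac{CD}{t^2},\qquad\int(L_tV_t)^2p_t\le\frac{CD}{t^2}.\tag{3.8}$$

Now $G_tp_t$ solves the heat equation, and $\partial_tV_t=\frac12(\Delta V_t-|\nabla V_t|^2)$. Hence

$$\frac d{dt}\int V_tG_t\,p_t=\int\Big(L_tV_t+\frac12|\nabla V_t|^2\Big)G_t\,p_t.$$

As $G_t$ is centered, (3.8) and Lemma 3.2 bound this derivative by $C\sqrt D\,t^{-1-\beta/2}$ in modulus. They also show that $\int V_tG_tp_t\to0$. Thus $|\int V_1G\,p|\le C\sqrt D/m$.

Since $\ell+V_1$ is quadratic, this proves (3.2) for $m\ge3$. For $m\le2$, use (3.1) and $\|\nabla\ell\|_2^2\le KD$. $\square$

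## 4 High order scheme

### 4.1 Definition of the scheme

Fix $\varepsilon\in[D^{-1/3},1)$ and put $\sigma=\varepsilon/10$. We exponentiate $\ell$ one dyadic block of degrees at a time. The block of degree $2^j$ has size about $\sqrt D\,2^{-j}$, so every block costs a degree of about $\sqrt D$.

Let $J$ be the least integer with $C_1\sqrt D\,2^{-J}\le\sigma^{3/2}$. Set $\ell_j=A_{2^j}\ell$, so that $\ell_0$ is a constant. For $0\le j<J$, define

$$Q_j=\ell_{j+1}-\ell_j,\qquad b_j=C_12^{-j}\sqrt{DJ/\sigma},\qquad k_j=\lceil8b_j+\log(J/\sigma)\rceil.$$

With $E_k(x)=\sum_{i\le k}x^i/i!$, put

$$P=e^{\ell_0}\prod_{j<J}E_{k_j}(Q_j).$$

We have $2^J\le C\varepsilon^{-3/2}\sqrt D\le CD$. So the degree of $P$ is at most

$$M:=\sum_{j<J}2^{j+1}k_j\le C\varepsilon^{-3/2}\sqrt D\,\log^{3/2}D.\tag{4.1}$$

Next, let $m=\lceil C_2\sigma^{-3}\rceil$, where $C_2$ is fixed in Section 5. Put

$$r=\sqrt{(1+K)D/\sigma},\qquad\tau=c_1\sigma r^{-3},\qquad T(y)=\Big(\frac{e^{\tau y_l}-1}\tau\Big)_{1\le l\le D},$$

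where $c_1$ is fixed in Lemma 4.2 and $l$ indexes the scalar coordinates. For bounded Borel $f$, we define:

**Scheme S**

$$\hat\pi_nf=\gamma(y)\;P(T(y))\;(A_m\Pi_nf)(T(y)).\tag{4.2}$$

This is of the form (2.1). Indeed, the last two factors expand as $\sum_\alpha c_\alpha(f)e^{\tau\langle\alpha,y\rangle}$, with $c_\alpha$ linear in $f$. The sum is over the multi-indices $\alpha=(\alpha_1,\dots,\alpha_n)\in(\mathbb N^{d'})^n$ of total degree at most $M+m$. Also

$$\gamma(y)e^{\tau\langle\alpha,y\rangle}=e^{\tau^2|\alpha|^2/2}\,\gamma(y-\tau\alpha).$$

Choose $x_k^\alpha$ with $h_k(x_k^\alpha)=\tau\alpha_k$. Take $w_0^\alpha=1$, identity transition matrices, and $\lambda^\alpha(f)=e^{\tau^2|\alpha|^2/2}c_\alpha(f)$. Then (2.1) returns (4.2), and

$$B\le N\le(D+1)^{M+m}.\tag{4.3}$$

**Remark 4.1** As $\tau\to0$, $T(y)\to y$,and (4.2) uses only the derivatives of $s\mapsto\gamma(y-s)$ at $s=0=\mathbb ES$. Scheme **S** is thus a finite difference version of a scheme of order $M+m$, built on the one point stationary quantizer of $S$.

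### 4.2 Error bounds

**Theorem 4.1** *Assume* **H1**, *and let $D^{-1/3}\le\varepsilon<1$. Scheme* **S** *is $(\varepsilon,\Lambda)$-accurate, with*

$$\log(N\Lambda)\le C\,\varepsilon^{-3/2}\sqrt D\,(\log D)^{5/2}.$$

The proof uses three lemmas.

**Lemma 4.1** *There is a set $\Omega\subset\mathbb R^D$ with $\mathbb P(Y\notin\Omega)\le2\sigma$, on which*

$$1-2\sigma\le Pe^{-\ell}\le e^{2\sigma}\qquad\text{and}\qquad\ell\ge\ell_0-M.$$

**Proof.** Take $\Omega=\{|\ell-\ell_J|\le\sigma,\ |Q_j|\le b_j\text{ for all }j<J\}$. We have $\|Q_j\|_2\le\|\ell-\ell_j\|_2$, so (3.2) and Chebyshev's inequality give the probability bound. For $|x|\le b$ and $k\ge8b$,

$$|E_k(x)e^{-x}-1|\le e^{2b}\Big(\frac{eb}{k+1}\Big)^{k+1}\le e^{2b-k}.$$

Hence, on $\Omega$, each $E_{k_j}(Q_j)$ approximates $e^{Q_j}$ with relative error at most $\sigma/J$. Multiplying gives the first claim. The second follows from $\sigma+\sum_jb_j\le M$. $\square$

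**Lemma 4.2** *If $c_1=c_1(K)$ is small enough, then for $|y|\le r$,*

$$\sqrt K\,|T(y)-y|\le\sigma,\qquad|\ell(T(y))-\ell(y)|\le\sigma.$$

*Moreover, $\mathbb P(|Y|\le r,\ T(Y)\in A)\le2\,\mathbb P(Y\in A)$ for every Borel set $A$.*

**Proof.** For $|y|\le r$ we have $|T(y)-y|\le\tau r^2=c_1\sigma/r$, and

$$\log\det\nabla T(y)=\tau\sum_ly_l\ge-c_1.$$

The map $\mu$ is $K$-Lipschitz and $\mathbb E\mu(Y)=0$. So $|\nabla\ell|$ and $|\nabla V_1|$ are at most $Cr$ on the ball of radius $2r$. For small $c_1$ we obtain the first two claims, and also $p(y)\le2p(T(y))\det\nabla T(y)$. Since $T$ is injective, a change of variables gives the last claim. $\square$

For a polynomial $Q$, let $[Q]$ be the sum of the absolute values of its coefficients. This norm is submultiplicative.

**Lemma 4.3** *If $Q$ has degree at most $k$, with $k\ge1$, then $[Q]\le(kD)^{Ck}\|Q\|_2$.*

**Proof.** By Markov's inequality, some $s$ with $|s|\le2\sqrt{KD}$ satisfies $\mathbb EQ(s+Z)^2\le4\|Q\|_2^2$. Expand $Q(s+\cdot)$ in orthonormal Hermite polynomials. There are at most $(D+1)^k$ terms. Each coefficient is at most $2\|Q\|_2$ in modulus, and each Hermite polynomial has norm $[\,\cdot\,]\le k!$. Translating back by $s$ multiplies $[\,\cdot\,]$ by at most $(1+|s|)^k$. $\square$

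**Proof of Theorem 4.1.** The event $\{|Y|\le r,\ T(Y)\in\Omega\}$ has probability at least $1-5\sigma$. Since $A_m\mathbf 1=\mathbf 1$, on this event

$$\frac{\hat\pi_n\mathbf 1}{\pi_n\mathbf 1}=P(T(Y))\,e^{-\ell(Y)}\in[1-3\sigma,e^{3\sigma}]\subset[1-\varepsilon,1+\varepsilon].$$

Lemma 4.3 gives $[Q_j]\le D^{C2^j}$, and therefore $[P]\le e^{\ell_0}D^{CM}$. We also have $1/\tau\le D^C$, and $\ell(Y)\ge\ell_0-M-1$ on the same event. Hence

$$\frac{|\hat\pi_n|\mathbf 1}{\pi_n\mathbf 1}\le e^{-\ell(Y)}\,[P]\,\Big(\frac{e^{\tau r}+1}\tau\Big)^M\le D^{CM}.$$

Finally, $m\le C\varepsilon^{-3/2}\sqrt D$ because $\varepsilon\ge D^{-1/3}$. We conclude by (4.1) and (4.3). $\square$

## 5 Convergence result for the normalized filter

Put $\hat\Pi_nf=\hat\pi_nf/\hat\pi_n\mathbf 1$.

**Theorem 5.1** *Under the assumptions of Theorem 4.1, every Borel function $f$ with $|f|\le1$ satisfies*

$$\mathbb P\big(|\hat\Pi_nf-\Pi_nf|>\varepsilon\big)\le\varepsilon.$$

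*The same bound holds, for every $\varepsilon\in(0,1)$, if $P$ is replaced by $1$ in (4.2). The resulting scheme has size at most $(D+1)^{C/\varepsilon^3}$.*

**Proof.** The function $F=\Pi_nf$ lies in $\mathcal S$, and $\nabla F(y)=\operatorname{Cov}(f(X_n),S\mid Y=y)$. So $|\nabla F|\le\sqrt K$ by **H1**. By (3.1), we can fix $C_2$ so that

$$\mathbb P(|A_mF-F|(Y)>\sigma)\le\sigma.$$

The denominator $\hat\pi_n\mathbf 1$ is almost surely nonzero, and $\hat\Pi_nf=A_mF(T(Y))$. By Lemma 4.2, this is within $2\sigma$ of $F(Y)$ with probability at least $1-3\sigma$. Without the factor $P$, only the multi-indices of degree at most $m$ occur. $\square$

The smaller scheme no longer computes the likelihood $\pi_n\mathbf 1$. In both schemes, the coefficients $\lambda^\alpha(f)$ come from an off-line polynomial regression of $f(X_n)$ on $Y$.

## 6 Lower bounds

### 6.1 Integration by parts formula

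Let $\bar p(y)=\sum_{i\le B}\bar w_i\gamma(y-s_i)$, with positive weights of arbitrary total mass. Put $u=\log(\bar p/p)$. Given $(S,Z)$, let $\hat S$ take the value $s_i$ with probability $\bar w_i\gamma(Y-s_i)/\bar p(Y)$. Then $\ell+u$ is convex, with gradient $\hat\mu(y)=\mathbb E[\hat S\mid Y=y]$.

Accuracy says nothing about $u$ on an exceptional set. The next lemma gets around this by a monotonicity argument.

**Lemma 6.1** *Let $\psi\in C^1(\mathbb R)$ be bounded, with $0\le\psi'\le\psi$. Let $\Theta(s,y)\in\mathbb R^D$ be bounded, Lipschitz in $y$, and such that $\langle\Theta(s,y)-\Theta(s',y),s-s'\rangle\ge0$. Then, with all functions evaluated at $(\hat S,Y)$,*

$$\mathbb E\big[\psi'(u)\,\langle\Theta,\hat S-\mu\rangle\big]\le\mathbb E\big[\psi(u)\,(\langle\Theta,Z\rangle-\operatorname{div}_y\Theta)\big].$$

**Proof.** Let $\xi(y)=\mathbb E[\Theta\mid Y=y]$. Differentiating the finite sum gives

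$$\operatorname{div}\xi=q+\mathbb E[\operatorname{div}_y\Theta\mid Y=\cdot],\qquad q(y)=\mathbb E[\langle\Theta,\hat S-\hat\mu\rangle\mid Y=y].$$

Monotonicity, applied to two conditionally independent copies of $\hat S$, shows that $q\ge0$. Gaussian integration by parts in $Z$ gives

$$\mathbb E[\psi(u)\langle\Theta,Z\rangle]=\mathbb E\big[\psi(u)\operatorname{div}\xi+\psi'(u)\langle\xi,\hat\mu-\mu\rangle\big].$$

It remains to use $\psi q\ge\psi'q$. $\square$

### 6.2 The case of positive weights

Let $I=\mathbb EV_1(Y)-\frac D2\log(2\pi e)$. This is the mutual information between $(X_1,\dots,X_n)$ and $Y$, and $I\le KD/2$.

**Theorem 6.1** *Assume* **H1**, *and let $0<\varepsilon\le1/5$. The least number $B^+$ of branches of an $(\varepsilon,2)$-accurate positive scheme satisfies*

$$I-C\sqrt\varepsilon\,D-\frac{C\sqrt D}\varepsilon\le\log B^+\le I+\frac{C\sqrt D}\varepsilon.$$

**Proof.** *Lower bound.* Take $\bar p=\hat\pi_n\mathbf 1$ and $A=\{|e^{u(Y)}-1|\le\varepsilon\}$. Let $\Theta(s,y)$ be the projection of $s-y$ on the centered ball of radius $2\sqrt D$. It is monotone in $s$, and $-\operatorname{div}_y\Theta\le D$. Choose

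$$\psi(x)=e^x\ \ (x\le\varepsilon),\qquad\psi(x)=e^\varepsilon\big(1+\varepsilon-\varepsilon e^{1-x/\varepsilon}\big)\ \ (x>\varepsilon).$$

We have $\mathbb E[Z\mid Y,\hat S]=Y-\mu(Y)$, and $\psi(u)=\psi'(u)$ on $A$. So Lemma 6.1 gives

$$\mathbb E[\psi'(u)\langle\Theta,\hat S-Y\rangle]\le\mathbb E[(\psi-\psi')(u)\langle\Theta,Z\rangle]+e^{2\varepsilon}D\le e^{2\varepsilon}(1+2\sqrt\varepsilon)D.$$

Let $\varrho=\min_i|Y-s_i|$. Then $\langle\Theta,\hat S-Y\rangle\ge\min(\varrho^2,4D)$, and $\psi'(u)\ge1-\varepsilon$ on $A$. It follows that

$$\mathbb E\min(\varrho^2,4D)\le(1+\eta)D,\qquad\eta=C\sqrt\varepsilon.$$

If $\eta>1$, the claimed bound is trivial. Otherwise, Markov's inequality gives $\mathbb P(\varrho^2\le(1+2\eta)D)\ge\eta/3$.

By (3.8), for $t=C\sqrt{D/\eta}$ we have $p(Y)\le e^{t-I}(2\pi e)^{-D/2}$ outside an event of probability at most $\eta/6$. A ball of radius $\sqrt{aD}$ has volume at most $(2\pi ea)^{D/2}$. Therefore

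$$\eta/6\le B\,(1+2\eta)^{D/2}\,e^{t-I},\tag{6.1}$$

which gives the lower bound.

*Upper bound.* We use the sampling argument of [6, 9]. Let $\iota(s,y)=\log(\gamma(y-s)/p(y))$. By (3.8), $\iota(S,Y)$ has mean $I$ and variance at most $CD$. Take copies $S^1,\dots,S^B$ of $S$, independent of each other and of $Y$. Splitting each term according to whether $\iota\le I+t$, we get

$$\mathbb E\Big|\frac1B\sum_ie^{\iota(S^i,Y)}-1\Big|\le2\,\mathbb P(\iota(S,Y)>I+t)+\Big(\frac{e^{I+t}}B\Big)^{1/2}.$$

This is at most $\varepsilon^2$ for $t=C\sqrt D/\varepsilon$ and $B=\lceil e^{I+2t}\rceil$. By Markov's inequality, some realization of the sample, with weights $1/B$, is accurate. $\square$

**Remark 6.1** Corrections of low order and moderate size do not lower this exponent. Replace each $w_i$ in (2.2) by $q_i(y-s_i)$, where $q_i$ is a polynomial of degree at most $k$. Let $W=\sum_i[q_i]$, and suppose that $k\log D+\log(1+W)=o(D)$.

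For fixed $\eta>0$, the Lebesgue integral of $|\hat\pi_n\mathbf 1|$ over $\{y:\min_i|y-s_i|^2>(1+2\eta)D\}$ is at most

$$W\,\mathbb E\big[(1+|Z|)^k\,\mathbf 1_{\{|Z|^2>(1+2\eta)D\}}\big],$$

which tends to $0$. So a relative error of at most $1/5$, with probability $4/5$, again implies (6.1) for large $D$. Hence $\log B\ge I-o(D)$. For the Kalman model, the one step scheme of [19] is of this type, with $k=1$.

### 6.3 The case of signed weights

**Theorem 6.2** *Assume* **H1** *and* **H2**. *There is $c=c(K,c_0)>0$ such that every $(\varepsilon,\Lambda)$-accurate scheme with $\varepsilon\le1/5$ satisfies*

$$\log(e\Lambda)\,\big(\sqrt D+\log B\big)\ge cD.\tag{6.2}$$

*In particular, $\log(eN\Lambda)\ge c\sqrt{d'}$.*

**Proof.** Take $\bar p=2|\hat\pi_n|\mathbf 1$, $\delta=\log(e\Lambda)$ and $A=\{y:0\le u(y)\le\delta\}$. Then $\mathbb P(Y\notin A)\le\varepsilon$. We estimate $\langle Z,\hat\mu(Y)\rangle$ from both sides.

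*Upper estimate.* Let $\Theta(s)=s/|s|$, with $\Theta(0)=0$. It is monotone, being a subgradient of the norm. Put $\zeta=\max(0,\max_i\langle\Theta(s_i),Z\rangle)$. The Gaussian maximal inequality gives

$$\mathbb E\zeta\le b:=\sqrt{2\log(B+1)}.$$

Choose $\psi(x)=e^x$ for $x\le0$, $\psi(x)=1+x$ on $[0,\delta]$, and $\psi(x)=2+\delta-e^{\delta-x}$ for $x\ge\delta$. Lemma 6.1 yields

$$\mathbb E\big[\mathbf 1_A(Y)\,|\hat S|\big]\le3\delta b+\sqrt{KD}.$$

Moreover, $\langle Z,\hat\mu(Y)\rangle\le\zeta\,\mathbb E[\,|\hat S|\mid Y]$. Apply Markov's inequality to each factor. With probability at least $4/5$,

$$\mathbf 1_A(Y)\,\langle Z,\hat\mu(Y)\rangle\le100\,b\,\big(3\delta b+\sqrt{KD}\big).\tag{6.3}$$

*Lower estimate.* Let $\eta=1/(10\sqrt D)$ and $Y'=Y-\eta Z$. The relative entropy of $(1-\eta)Z$ with respect to $Z$ is at most $2D\eta^2$. By Pinsker's inequality, $\mathbb P(Y'\notin A)\le\varepsilon+1/10$. When $Y$ and $Y'$ both lie in $A$, the convexity of $\ell+u$ and (2.3) give

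$$\langle Z,\hat\mu(Y)\rangle\ge\frac{\ell(Y)-\ell(Y')-\delta}\eta\ge\langle Z,\mu(Y)\rangle-\frac{K\eta}2|Z|^2-10\,\delta\sqrt D.\tag{6.4}$$

By Gaussian integration by parts and **H2**,

$$\mathbb E\langle Z,\mu(Y)\rangle=\mathbb E\operatorname{tr}\operatorname{Cov}(S\mid Y)\ge c_0D.$$

Write $\langle Z,\mu\rangle=\langle Y-\mu,\mu\rangle-\langle S-\mu,\mu\rangle$. The first term has variance at most $CD$, by (3.7) and (2.3). The second has second moment at most $K\,\mathbb E|\mu|^2\le K^2D$. Hence, with probability at least $4/5$,

$$\langle Z,\mu(Y)\rangle-\frac{K\eta}2|Z|^2\ge c_0D-C\sqrt D.\tag{6.5}$$

The exceptional probabilities add up to at most $1/2+2\varepsilon<1$. So there is an outcome for which $Y,Y'\in A$ and (6.3)–(6.5) all hold. This gives

$$c_0D\le C\big(\delta\sqrt D+\delta b^2+b\sqrt D\big).$$

Since $Cb\sqrt D\le c_0D/2+C^2b^2/(2c_0)$, we obtain (6.2).

Finally, $B\le N^n$ and $D=nd'$. So $x=\log(eN\Lambda)$ satisfies $x(\sqrt{d'}+x)\ge cd'$, which gives the last claim after decreasing $c$. $\square$

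Combining Theorems 4.1 and 6.2, we obtain:

**Corollary 6.1** *Fix $n$, $K$, $c_0$ and $\varepsilon\le1/5$. As $d'\to\infty$, the infimum of $\log(N\Lambda)$ over all $(\varepsilon,\Lambda)$-accurate schemes is $(d')^{1/2+o(1)}$, uniformly over the models satisfying* **H1** *and* **H2**.

## 7 Illustration: the Kalman filter

Take Example 2.1 with standard Gaussian variables, $h_k(x)=x$, $\|\rho\|\le\rho_0<1$, and $\theta,\theta^{-1}$ bounded uniformly in $d$. The covariance matrix $\Sigma$ of $S$ has eigenvalues bounded away from $0$ and $\infty$. So **H1** and **H2** hold, and $I=\frac12\log\det(I_D+\Sigma)$ is of order $nd$. For fixed $n$ and $\varepsilon\le1/5$, positive schemes need $e^{cd}$ points by (6.2), while Scheme **S** uses $\exp(O(\sqrt d\log^{5/2}d))$.

Theorem 6.2 bounds $N\Lambda$. We do not know whether its conclusion holds for $N$ alone, with unlimited arithmetic precision. The following example shows that it does for the simplest Kalman model, if accuracy is required on a whole shell of typical observations.

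**Proposition 7.1** *Let $n=1$ and $S\sim\mathcal N(0,I_D)$, with $D$ large. Suppose that $|\hat\pi_n\mathbf 1/\pi_n\mathbf 1-1|\le1/2$ whenever $\big||y|^2-2D\big|\le\sqrt D$. Then $N\ge L:=\lfloor e^{\sqrt D/16}/3\rfloor$.*

**Proof.** Fix $z$ with $|z|^2=2D$. Choose $v_1,\dots,v_L$ orthogonal to $z$, with $|v_i|^2=\sqrt D/4$ and $\langle v_i,v_j\rangle\le\sqrt D/8$ for $i\ne j$. Independent uniform directions work, since each pair fails with probability at most $e^{-cD}$. All the points $z+v_i+v_j$ lie in the shell.

Consider the matrix with entries $(\hat\pi_n\mathbf 1/\gamma)(z+v_i+v_j)$. By (2.2), its rank is at most $N$. Here $p/\gamma$ is proportional to $e^{|y|^2/4}$. So, up to a common factor, the entries lie between $\frac12e^{\langle v_i,v_j\rangle/2}$ and $\frac32e^{\langle v_i,v_j\rangle/2}$. The matrix is therefore strictly diagonally dominant, and its rank is $L$. $\square$
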